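\documentclass{article}
\title{$A$-Hypergeometric Distributions \\ and Positive Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amssymb,amsmath,amsthm}
\newcommand\Z{\mathbb{Z}}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\A{{\bar A}}
\newcommand\New{{\rm New}}
\newcommand\relint{{\rm relint}}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}
\maketitle

Abstract:
Takayama, Kuriki and Takemura proved that the moment map of an
$A$-hypergeometric distribution identifies a quotient of the parameter space
with the relative interior of a Newton polytope.
We give a short proof, which reads the moment equation as a linear relation
with positive coefficients and treats it term by term.
It needs no convex functions, second derivatives, normal cones or coordinates
on the quotient, and it works for Newton polytopes of any dimension.
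We also shorten the proof of their asymptotic theorems.

\section{Introduction} \label{sec:intro}

Let $\N=\{0,1,2,\ldots\}$, and let $A$ be a $d\times n$ matrix of rank $d$
with entries in $\N$.
Throughout, $A$ is a configuration matrix, that is,
${\bf 1}=(1,\ldots,1)^T$ lies in ${\rm Im}\,A^T$.
Take a non-zero $\beta\in\N A=\{Au \,|\, u\in\N^n\}$.
The fiber
$$ S=\{u\in\N^n \,|\, Au=\beta\} $$
is then finite and non-empty.
It is the support of the $A$-hypergeometric polynomial
$$ Z(\beta;p)=\sum_{u\in S}\frac{p^u}{u!},\qquad
   p^u=\prod_{i=1}^n p_i^{u_i},\quad u!=\prod_{i=1}^n u_i!, $$
and its convex hull is the Newton polytope $\New(Z)$.
For $\xi\in\R^n$ put $p_i=\exp\xi_i$.
The {\it $A$-hypergeometric distribution} gives the probability
$p^u/(u!\,Z(\beta;p))$ to $u\in S$.
Its mean
\begin{equation} \label{eq:mean}
 E[U](\xi)=\frac{\sum_{u\in S} u\,e^{u\cdot\xi}/u!}
                {\sum_{u\in S} e^{u\cdot\xi}/u!},
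\end{equation}
viewed as a function of $\xi$, is the {\it moment map}.

The main theorem of Takayama, Kuriki and Takemura \cite[Theorem 1]{tkt} says
that, if $\New(Z)$ has dimension $n-d$, then $E[U]$ induces a bijection from
$\R^n/{\rm Im}\,A^T$ onto the relative interior $\relint(\New(Z))$.
Their proof studies the function $\eta\cdot\xi-\log Z$ on the normal cones of
the polytope, with separate arguments for $\eta$ inside, outside and on the
boundary.
Forms of the theorem are classical in statistics and in toric geometry, e.g.,
\cite{birch}, \cite[Theorem 3.6]{brown}, \cite[Section 4.2]{fulton},
\cite{haberman}.
The simplest earlier proofs known to us go through the strict convexity and the
linear growth of $\log Z$; recent versions are in \cite{bihan} and
\cite{dymetman}.

In section \ref{sec:moment}, we prove the theorem (Theorem \ref{th:main}) from
two facts in one variable: $e^t$ is strictly increasing, and
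$ce^t-wt\to+\infty$ as $t\to\pm\infty$ when $c,w>0$.
The proofs by convexity are already brief, so the gain over them is in the
steps and tools required, rather than in printed length.
The individual devices are old, and our contribution is their combination.
The comparison and the credits are given in Remarks 2 and 3.
In section \ref{sec:asymptotic}, we reprove the Gaussian approximation and its
two consequences \cite[Theorems 4, 5, 6]{tkt} in Theorem \ref{th:asymptotic},
where one application of concavity replaces the tail estimates.
Section \ref{sec:moment} does not depend on section \ref{sec:asymptotic}.

\section{Moment Map and Positive Relations} \label{sec:moment}

By a {\it positive relation} at a point $\eta\in\R^n$ we mean an equality
\begin{equation} \label{eq:relation}
 \sum_{u\in S} w_u\,(u-\eta)=0, \qquad w_u>0 \ \mbox{ for all } u\in S.
\end{equation}
The only convex geometry that we need is the following standard description of
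the relative interior.

\begin{proposition} \label{prop:relint}
There is a positive relation at $\eta$ if and only if $\eta\in\relint(\New(Z))$.
\end{proposition}

{\it Proof}\/.
The map $w\mapsto\sum w_u u$ from the hyperplane $\sum w_u=1$ onto the affine
hull of $S$ is an affine surjection, hence open.
It therefore sends positive vectors into $\relint(\New(Z))$.
Dividing (\ref{eq:relation}) by $\sum w_u$ shows that $\eta$ is the image of
such a vector.

Conversely, let $\eta\in\relint(\New(Z))$ and let $b$ be the average of the
points of $S$.
For small $\varepsilon>0$, the point $\eta+\varepsilon(\eta-b)$ is a convex
combination $\sum t_u u$.
Then $w_u=t_u+\varepsilon/\#S$ satisfies (\ref{eq:relation}).
\qed
\medbreak

Let $V$ be the linear span of the differences $u-u'$ with $u,u'\in S$.
It lies in ${\rm Ker}\,A$, and $\dim V=\dim\New(Z)$.
Hence $V^\perp={\rm Im}\,A^T$ exactly when $\dim\New(Z)=n-d$.

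\begin{theorem} \label{th:main}
\begin{enumerate}
\item The image of $E[U]$ is $\relint(\New(Z))$.
\item $E[U](\xi)=E[U](\xi')$ holds if and only if $\xi-\xi'\in V^\perp$.
\end{enumerate}
In particular, if $\dim\New(Z)=n-d$, then
$$ E[U]\ :\ \R^n/{\rm Im}\,A^T\longrightarrow\relint(\New(Z)) $$
is a well-defined bijection.
\end{theorem}

{\it Proof}\/.
Fix $\eta\in\R^n$ and put $x_u=(u-\eta)\cdot\xi$.
Clearing the denominator in (\ref{eq:mean}) and multiplying by
$e^{-\eta\cdot\xi}$, we see that $E[U](\xi)=\eta$ is equivalent to
\begin{equation} \label{eq:moment}
 \sum_{u\in S}\frac{e^{x_u}}{u!}\,(u-\eta)=0.
\end{equation}
This is a positive relation, so the image lies in $\relint(\New(Z))$.

Conversely, let $\eta\in\relint(\New(Z))$ and take a positive relation
(\ref{eq:relation}).
It gives $\sum w_ux_u=0$ for every $\xi$, and so
\begin{equation} \label{eq:zero}
 \sum_{u\in S}\frac{e^{x_u}}{u!}
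 =\sum_{u\in S}\left(\frac{e^{x_u}}{u!}-w_ux_u\right).
\end{equation}
Each summand on the right is a continuous function of $x_u$ alone, is bounded
below, and tends to $+\infty$ as $x_u\to\pm\infty$.
The right-hand side therefore attains a minimum on any linear subspace of
$\R^S$, in particular on the image of $\xi\mapsto(x_u)_{u\in S}$.
At a minimizing $\xi$, the gradient of the left-hand side with respect to $\xi$
vanishes, and this is (\ref{eq:moment}).
Item 1 is proved.

Suppose that $\xi$ and $\xi'$ both solve (\ref{eq:moment}), and put
$x'_u=(u-\eta)\cdot\xi'$.
Subtract the two equations and take the inner product with $\xi-\xi'$:
\begin{equation} \label{eq:monotone}
 \sum_{u\in S}\frac{(e^{x_u}-e^{x'_u})(x_u-x'_u)}{u!}=0.
\end{equation}
A term is positive unless $x_u=x'_u$, in which case it is zero.
Thus $u\cdot(\xi-\xi')$ is constant on $S$, that is, $\xi-\xi'\in V^\perp$.
Conversely, if $u\cdot(\xi-\xi')$ is constant on $S$, its exponential cancels
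in (\ref{eq:mean}).
Item 2 is proved.
\qed
\medbreak

{\it Remark} 1.
Items 1 and 2 and their proofs remain valid for any non-empty finite
$S\subset\R^n$, with any positive numbers in place of $1/u!$.
\medbreak

{\it Remark} 2.
Let us compare this with the proof by convexity, in the concise form given by
Bihan \cite[Proposition 1.2(1)]{bihan}.
Since $\New(Z)$ never has dimension $n$, that proof requires the following
steps here.
\begin{enumerate}
\item[(a)] Pass to the affine hull of $S$ and to the quotient of the parameter
space.
\item[(b)] Identify the Hessian of $\log Z$ with a covariance matrix, show that
it is positive definite, and deduce that $\log Z$ is strictly convex and has an
injective gradient.
\item[(c)] Prove a bound $\max_u\,(u-\eta)\cdot\xi\ge c|\xi|$ with $c>0$
uniform in the direction of $\xi$, and compare this maximum with
$\log Z-\eta\cdot\xi$.
\end{enumerate}
Dymetman \cite{dymetman} obtains the strict convexity from an identity for the
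Kullback--Leibler divergence, and keeps (c).
In the proof above, (a) is absent, because the minimum is taken over the
vectors $(x_u)$.
Step (b) is replaced by the signs of the terms of (\ref{eq:monotone}).
Step (c) is replaced by the equality (\ref{eq:zero}), at the cost of the second
half of Proposition \ref{prop:relint}.
The first half of that proposition, and the vanishing of a gradient at a
minimum, are needed in both approaches.
\medbreak

{\it Remark} 3.
The argument closest to ours is Feinberg's proof \cite{feinberg} of a lemma of
Horn and Jackson \cite{horn-jackson}.
The lemma says that, for positive vectors $c,w$ and a linear subspace $L$,
exactly one $x\in L$ makes $(c_je^{x_j}-w_j)_j$ orthogonal to $L$.
The function $\sum(c_je^{x_j}-w_jx_j)$ and the sign argument in
(\ref{eq:monotone}) come from that theory.
Up to sign and a constant, the same function is the Poisson log-likelihood used
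by Haberman \cite{haberman}.
The minimization of a centered sum of exponentials, as on the left of
(\ref{eq:zero}), is the torus case of the method of Kempf and Ness
\cite{kempf-ness}, and Rogers \cite{rogers} uses it to construct martingale
measures.
Positive weights are used to prove the growth of a log-partition function in
\cite[proof of Lemma 5.2.8]{dvir}.
Our proof joins these devices through (\ref{eq:zero}): after centering at
$\eta$, the function whose gradient is the moment equation coincides with the
function whose minimum evidently exists.

\begin{example}\rm
Theorem \ref{th:main} also covers fibers of small dimension.
Take
$$ A=\begin{pmatrix}1&1&1&1\\0&1&2&3\end{pmatrix},\qquad \beta=(2,2). $$
Then $Z=p_1p_3+p_2^2/2$, and $\New(Z)$ is a segment although $n-d=2$.
There is a positive relation at $\eta=(1-t,2t,1-t,0)$ exactly when $0<t<1$, and
(\ref{eq:moment}) reads
$$ \frac{p_2^2}{2p_1p_3}=\frac{t}{1-t}. $$
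Thus the mean determines $2\xi_2-\xi_1-\xi_3$ and nothing more.
\end{example}

\section{Asymptotics of the Distribution and the Moment Map}
\label{sec:asymptotic}

In this section $\xi$ is fixed, and we assume that
$\beta\in\N A\cap{\rm int}(\R_{\ge0}A)$.
We write $S_k$ and $P_k$ for the fiber and the distribution obtained on
replacing $\beta$ by $k\beta$, $k=1,2,\ldots$.
The center of $P_k$ is found by the argument of section \ref{sec:moment}; the
statement is the lemma of Horn and Jackson for $L={\rm Im}\,A^T$.

\begin{proposition} \label{prop:center}
There is exactly one $m\in\R_{>0}^n$ such that $Am=\beta$ and
$\log m-\xi\in{\rm Im}\,A^T$.
\end{proposition}

{\it Proof}\/.
For small $\varepsilon>0$ we have $\beta-\varepsilon A{\bf 1}\in\R_{\ge0}A$, so
$\beta=Aw$ with $w\in\R_{>0}^n$.
Let $x$ minimize $\sum_i(p_ie^{x_i}-w_ix_i)$ on ${\rm Im}\,A^T$, and put
$m_i=p_ie^{x_i}$.
The gradient $m-w$ is orthogonal to ${\rm Im}\,A^T$, so $Am=\beta$.
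Two solutions $m,m'$ satisfy $\sum_i(m_i-m'_i)(\log m_i-\log m'_i)=0$, so they
are equal.
\qed
\medbreak

Put $r=n-d$, and let $\A$ be an $r\times n$ matrix whose rows form a $\Z$-basis
of $\Z^n\cap{\rm Ker}\,A$.
The second condition on $m$ says that $\A\log m=\A\xi$.
Hence $m$ is the vector computed in \cite{tkt} by iterative proportional
scaling.
Set $M={\rm diag}(m_i)$ and $Q=\A M^{-1}\A^T$, which is positive definite.
For a real vector $u\ge0$ we write $u!=\prod_i\Gamma(u_i+1)$.

\begin{theorem} \label{th:asymptotic}
The following hold as $k\to\infty$.
\begin{enumerate}
\item Let $\varphi(k)=o(k^{2/3})$.
Uniformly for $u\in S_k$ with $\max_i|u_i-km_i|<\varphi(k)$,
$$ P_k(u)\sim\frac{(\det Q)^{1/2}}{(2\pi k)^{r/2}}
   \exp\left(-\sum_{i=1}^n\frac{(u_i-km_i)^2}{2km_i}\right). $$
\item $\displaystyle\sum_{u\in S_k}uP_k(u)=km+o(\sqrt{k})$.
\item $\displaystyle Z(k\beta;p)\sim
  \frac{p^{km}}{(km)!}\,\frac{(2\pi k)^{r/2}}{(\det Q)^{1/2}}$.
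\end{enumerate}
\end{theorem}

{\it Proof}\/.
If $r=0$, then $S_k=\{km\}$ and the claims are trivial, with $\det Q=1$.
Let $r\ge1$.
On the convex set $\{v\in\R^n \,|\, km+v\ge0\}$ define
$$ h_k(v)=v\cdot\log(km)-\log\frac{(km+v)!}{(km)!}. $$
For $u\in S_k$, the vector $v=u-km$ lies in ${\rm Ker}\,A$.
It is therefore orthogonal to
$\log(km)-\xi=(\log k){\bf 1}+\log m-\xi\in{\rm Im}\,A^T$.
Hence $p^u/u!=e^{h_k(v)}p^{km}/(km)!$.
With $T_k=\sum_{u\in S_k}e^{h_k(u-km)}$, this gives
\begin{equation} \label{eq:exact}
 P_k(u)=\frac{e^{h_k(u-km)}}{T_k},\qquad
 Z(k\beta;p)=\frac{p^{km}}{(km)!}\,T_k.
\end{equation}

The function $\ell(t)=\log\Gamma(t+1)$ satisfies
$\ell''(t)=\sum_{j\ge1}(t+j)^{-2}$ for $t>-1$ \cite[Section 12.16]{ww}.
Thus $\ell$ is convex and $h_k$ is concave.
For $t>0$, comparison with an integral gives $1/(t+1)<\ell''(t)<1/t$.
Convexity and $\ell(t)-\ell(t-1)=\log t$ give $\log t\le\ell'(t)\le\log(t+1)$.
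We insert these bounds in Taylor's formula
$$ \ell(km_i+v_i)-\ell(km_i)
   =v_i\,\ell'(km_i)+\frac{v_i^2}{2}\,\ell''(km_i+\theta_iv_i),
   \qquad 0<\theta_i<1, $$
and obtain, for $|v|\le\frac{k}{2}\min_i m_i$,
\begin{equation} \label{eq:taylor}
 h_k(v)=-\sum_{i=1}^n\frac{v_i^2}{2km_i}
        +O\left(\frac{|v|}{k}+\frac{|v|^3}{k^2}\right).
\end{equation}
The error tends to $0$ uniformly in the range of item 1.

Substitute $u=km+\sqrt{k}\,\A^Ty$.
The integer solutions of $Au=k\beta$ correspond to the points $y$ of a
translate $\Lambda_k$ of $k^{-1/2}\Z^r$.
Put $F_k(y)=\exp h_k(\sqrt{k}\,\A^Ty)$ if $u\ge0$, and $F_k(y)=0$ otherwise.
By (\ref{eq:taylor}), $F_k(y)\to\exp(-y^TQy/2)$ uniformly on bounded sets.
So there is $c>0$ such that $F_k\le e^{-c}$ on the unit sphere for all large
$k$.
Since $h_k$ is concave and $h_k(0)=0$, it follows that
\begin{equation} \label{eq:tail}
 F_k(y)\le F_k(y/|y|)^{|y|}\le e^{-c|y|}\qquad(|y|\ge1).
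\end{equation}

Let $[y]_k$ be the point of $\Lambda_k$ nearest to $y$.
It is unique for almost all $y$, and $|[y]_k-y|\le\sqrt{r/k}$.
Let $f$ be the constant $1$ or a coordinate $y_j$.
By (\ref{eq:tail}) and the uniform convergence on the unit ball,
$|(fF_k)([y]_k)|\le C(1+|y|)e^{-c|y|}$ for all large $k$, with $C$ independent
of $k$.
Dominated convergence yields
$$ k^{-r/2}\sum_{y\in\Lambda_k}f(y)F_k(y)
   =\int_{\R^r}(fF_k)([y]_k)\,dy
   \longrightarrow\int_{\R^r}f(y)\,e^{-y^TQy/2}\,dy. $$
For $f=1$ this says that $T_k\sim(2\pi k)^{r/2}(\det Q)^{-1/2}$, and items 1
and 3 follow from (\ref{eq:exact}) and (\ref{eq:taylor}).
For $f=y_j$ the limit is $0$.
Hence the mean of $y$ under $P_k$ tends to $0$, which is item 2.
\qed
\medbreak

{\it Remark} 4.
Item 1 is Theorem 4 of \cite{tkt}.
Item 2 is their Theorem 5 with the error $o(k)$ improved to $o(\sqrt{k})$.
Item 3 is their Theorem 6; the exponent $n-d$ of $2\pi k$ in the arXiv version
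is a misprint for $(n-d)/2$.
Their proof cuts the sum into a central part and a tail.
It bounds the tail by explicit remainders in Stirling's formula, a separate
estimate for $u_i=0$, and a count of lattice points.
Inequality (\ref{eq:tail}) takes the place of these steps.
Exponential bounds of this kind are familiar for convergent sequences of
log-concave densities \cite{cule-samworth}.
For $p={\bf 1}$, Shah \cite{shah} derives the weak Gaussian limit from
Stirling's formula, and he also uses convexity to control the tail.

\begin{thebibliography}{99}
\bibitem{bihan}
F.~Bihan, Topological degree of sparse polynomial maps,
arXiv:2610.29808 (2026).

\bibitem{birch}
M.~W.~Birch, Maximum likelihood in three-way contingency tables,
Journal of the Royal Statistical Society, Series B, 25 (1963), 220--233.

\bibitem{brown}
L.~D.~Brown, {\it Fundamentals of Statistical Exponential Families},
Institute of Mathematical Statistics, 1986.

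\bibitem{cule-samworth}
M.~Cule, R.~Samworth, Theoretical properties of the log-concave maximum
likelihood estimator of a multidimensional density,
Electronic Journal of Statistics, 4 (2010), 254--270.

\bibitem{dvir}
Z.~Dvir, Incidence theorems and their applications, arXiv:1208.5073 (2012).

\bibitem{dymetman}
M.~Dymetman, Exponential families from a single KL identity,
arXiv:2604.28036 (2026).

\bibitem{feinberg}
M.~Feinberg, The existence and uniqueness of steady states for a class of
chemical reaction networks,
Archive for Rational Mechanics and Analysis, 132 (1995), 311--370.

\bibitem{fulton}
W.~Fulton, {\it Introduction to Toric Varieties},
Princeton University Press, 1993.

\bibitem{haberman}
S.~J.~Haberman, {\it The Analysis of Frequency Data},
University of Chicago Press, 1974.

\bibitem{horn-jackson}
F.~Horn, R.~Jackson, General mass action kinetics,
Archive for Rational Mechanics and Analysis, 47 (1972), 81--116.

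\bibitem{kempf-ness}
G.~Kempf, L.~Ness, The length of vectors in representation spaces,
in {\it Algebraic Geometry}, Lecture Notes in Mathematics 732,
Springer, 1979, 233--243.

\bibitem{rogers}
L.~C.~G.~Rogers, Equivalent martingale measures and no-arbitrage,
Stochastics and Stochastics Reports, 51 (1994), 41--49.

\bibitem{shah}
A.~Shah, Limits of polyhedral multinomial distributions,
arXiv:2303.15593 (2023).

\bibitem{tkt}
N.~Takayama, S.~Kuriki, A.~Takemura,
$A$-hypergeometric distributions and Newton polytopes,
arXiv:1510.02269 (version of November 10, 2015).

\bibitem{ww}
E.~T.~Whittaker, G.~N.~Watson, {\it A Course of Modern Analysis},
fourth edition, Cambridge University Press, 1927.
\end{thebibliography}

\end{document}
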